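\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Time discretisation and rates of decay]{Time discretisation and rates of decay for semigroups and coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a bounded operator on a Banach space whose non-zero spectrum lies in the open left half-plane, and let $r$ be the stability function of a one-step scheme which amplifies slow oscillations. We ask what power-boundedness of $r(hA)$ says about the semigroup $e^{tA}$. For Euler's scheme this is answered by a theorem of Dungey. We show that if the scheme has any odd order $q$, then power-boundedness for a single step size is equivalent to the semigroup being bounded and satisfying $\|Ae^{tA}\|=O(t^{-1/(q+1)})$. For schemes of even order there is a similar equivalence on Hilbert spaces, but not on Banach spaces. There we find, for bounded semigroups, the optimal sufficient rate and the optimal necessary rate, and the latter contains a logarithm. We also characterise each rate $n^{-1/\beta}$, $\beta>1$, in the Katznelson--Tzafriri theorem by power-boundedness of perturbed operators, and we determine which schemes preserve boundedness for a class of infinite coupled systems on $\ell^p$.
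\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Imagine a doubly infinite chain of agents in the complex plane, each of which pursues its predecessor according to the law $\dot x_j=x_{j-1}-x_j$. If the agents revise their velocities only at multiples of a time step $h\in(0,1)$, then their positions at these times satisfy
$$x_j(n+1)=(1-h)x_j(n)+hx_{j-1}(n),\quad j\in\ZZ,\ n\ge0.$$
Thus the generator $A$ of the continuous motion is replaced by its Euler discretisation $I+hA$. Paunonen and Seifert \cite{PS18} used the same substitution for the more general systems
\begin{equation}\label{eq:system}
\dot x_j(t)=A_0x_j(t)+A_1x_{j-1}(t),\quad j\in\ZZ,\ t\ge0,
\end{equation}
where $A_0$ and $A_1$ are $m\times m$ matrices. For a particular family of such systems they proved that $I+hA$ is power-bounded when $h$ is small. A theorem of Dungey \cite{Dun08} then gave $\|Ae^{tA}\|=O(t^{-1/2})$, without the logarithmic factor produced by resolvent methods in \cite{PS17}. So the mere stability of a numerical scheme yields a sharp rate of decay for the differential equation. However, there are bounded systems of the form \eqref{eq:system} for which Euler's scheme is unstable at every step size. This leads us to ask (i) what rate of decay is certified by the stability of other schemes, (ii) whether that rate is free of logarithms and in turn implies stability, and (iii) which schemes are stable for \eqref{eq:system}.

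We study the first two questions for an arbitrary bounded operator $A$ on a Banach space such that
\begin{equation}\label{eq:spec}
\sigma(A)\subset\CC_-\cup\{0\}.
\end{equation}
By a \emph{scheme} we mean a rational function $r$ with real coefficients and $r(0)=r'(0)=1$, such as the stability function of a Runge--Kutta method. It has order $k-1$ if $r(z)-e^z$ has a zero of multiplicity exactly $k$ at the origin. We call it \emph{amplifying} if $|r(is)|-1\sim\gamma s^d$ as $s\to0$ for some $\gamma>0$ and some even integer $d$. Here $d=k$ if the order is odd and $d>k$ if it is even. For Euler's scheme $k=d=2$, and for Heun's scheme $1+z+z^2/2$ we have $k=3$ and $d=4$. We say that $r$ is \emph{stable for $A$} if $r(hA)$ is power-bounded for all sufficiently small $h>0$, and we compare this property with the decay condition
\begin{equation}\tag{$D_\beta$}
\sup_{t\ge0}\|e^{tA}\|<\infty\quad\mbox{and}\quad\|Ae^{tA}\|=O\big(t^{-1/\beta}\big),\quad t\to\infty.
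\end{equation}

The answer depends on the parity of the order. An amplifying scheme of odd order is stable if and only if $(D_k)$ holds, and it is enough to test a single step size, which need not be small. On a Hilbert space an amplifying scheme of any order is stable if and only if $(D_d)$ holds. For an amplifying scheme of even order and a bounded semigroup on a Banach space we have instead
$$\|Ae^{tA}\|=O\big(t^{-1/k}\big)\implies r\mbox{ is stable}\implies\|Ae^{tA}\|=O\bigg(\Big(\frac{\log t}{t}\Big)^{1/d}\bigg),$$
and we show that neither rate can be improved at all. In particular, the logarithm which Euler's scheme removes cannot in general be removed by Heun's.

The closest earlier result is Dungey's theorem \cite{Dun08} that an operator $T$ is power-bounded and satisfies $\|T^n(I-T)\|=O(n^{-1/2})$ precisely when it is a proper convex combination of the identity and a power-bounded operator. One direction goes back to \cite{FW73,Nev93}. This is essentially the case $k=2$ of our first equivalence. Dungey also describes the rates faster than $n^{-1/2}$ in terms of estimates for $e^{-t(I-T)}$. Slower rates are usually obtained from resolvent growth, which gives an equivalence on Hilbert spaces but loses a logarithm on Banach spaces; see \cite{BT10,Sei16}, the survey \cite{BS22}, and \cite{Wak26} for further characterisations and perturbation results on Hilbert spaces. Our equivalence for odd order involves no loss on any Banach space. In numerical analysis, the theorems which give stability for all dissipative generators exclude amplifying schemes \cite{KW93,Tad23}, and coercivity of the generator is a known sufficient condition for the stability of certain explicit schemes \cite{LT98}. We obtain conditions which are both necessary and sufficient. The role of parity is familiar from Thom\'ee's theorem on maximum-norm stability of difference schemes \cite{Tho65,BTW75}, and our Fourier estimates follow the method of \cite{BTW75,BrT79}. The additional ingredient is a localisation which allows them to be applied in the reverse direction, from the scheme to the semigroup.

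In Section~\ref{sec:prelim} we prove a perturbation lemma and the localisation result. Section~\ref{sec:odd} treats schemes of odd order and leads to Theorem~\ref{thm:odd}, while Section~\ref{sec:even} treats schemes of even order and leads to Theorems~\ref{thm:hilbert} and~\ref{thm:even}. In Section~\ref{sec:frac} we obtain a criterion of Dungey's type for every real exponent $\beta>1$. For instance, if $\beta$ is not an odd integer, a power-bounded operator $T$ with $\sigma(T)\cap\T\subset\{1\}$ satisfies $\|T^n(I-T)\|=O(n^{-1/\beta})$ if and only if $T+\varepsilon\cos(\pi\beta/2)(I-T)^\beta$ is power-bounded for some $\varepsilon>0$. In Section~\ref{sec:coupled} we answer question (iii) for the bounded systems of the class studied in \cite{PS17}.

All Banach spaces are complex, $\B(X)$ is the algebra of bounded operators on $X$, and $\sigma(A)$, $\rho(A)$ and $R(\lambda,A)=(\lambda-A)^{-1}$ have their usual meanings. The statement that $r(hA)$ is power-bounded includes the requirement that $r$ have no pole in $h\sigma(A)$. We write $\CC_-$ for the open left half-plane, $\DD$ for the open unit disc and $\T$ for its boundary. The notation $a\lesssim b$ means that $a\le Cb$ with $C$ independent of the parameters which are varying, and $a\asymp b$ means that $a\lesssim b\lesssim a$. The letter $c$ without a subscript denotes a positive constant which may change from line to line. Logarithms and fractional powers are principal branches.

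\section{Preliminary estimates}\label{sec:prelim}

We shall use two classical inequalities. For a scalar or operator-valued function $v$ on $[-\pi,\pi]$, let $\|v\|_W$ be the sum of the norms of its Fourier coefficients. This norm is submultiplicative, and for scalar $v\in C_c^1(-\pi,\pi)$ Carlson's inequality gives
\begin{equation}\label{eq:carlson}
\|v\|_W\lesssim\|v\|_2+\|v\|_2^{1/2}\|v'\|_2^{1/2}.
\end{equation}
Van der Corput's lemma \cite[Section~VIII.1.2]{Ste93} states that if $\Phi$ and $b$ are smooth on a compact interval, with $\Phi$ real and $|\Phi''|\ge\mu>0$, then
\begin{equation}\label{eq:vdc}
\bigg|\int b(y)e^{i\Phi(y)}\,\dd y\bigg|\lesssim\mu^{-1/2}\big(\|b\|_\infty+\|b'\|_1\big),
\end{equation}
with an absolute constant.

Our first lemma will be used to pass from decay to stability.

\begin{lem}\label{lem:pert}
Let $T,B,C\in\B(X)$ commute, let $0\le\alpha\le1$, and suppose that
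$$\|T^n\|\le M,\quad\|BT^n\|\le\frac1{4e(n+1)},\quad\|CT^n\|\le\frac{L}{(n+1)^{\alpha}},\quad n\ge0.$$
Then $\|C(T+B)^n\|\le8ML(n+1)^{-\alpha}$ for $n\ge0$. In particular, $\|(T+B)^n\|\le8M^2$.
\end{lem}

\begin{proof}
For $0\le j\le n$ let $l=\lfloor(n-j)/(j+1)\rfloor$, so that $l+1\ge(n+1)/(2j+2)$. Since $CB^jT^{n-j}=CT^l(BT^l)^jT^{n-j-l(j+1)}$, we have
$$\binom nj\|CB^jT^{n-j}\|\le\frac{2ML(j+1)}{(n+1)^\alpha}\,\frac{n^j}{j!}\bigg(\frac{j+1}{2e(n+1)}\bigg)^j\le\frac{2ML}{(n+1)^\alpha}\,\frac{j+1}{2^j},$$
where we used that $(j+1)^j\le e^jj!$. Now sum over $j$. For the last statement take $C=I$ and $\alpha=0$.
\end{proof}

For the opposite direction we would like to regard $e^{hA}$ as a function of $r(hA)$. This is possible only near the origin, so we make the following definition. Let $\Lambda$ be holomorphic near $0$, with $\Lambda(0)=0$ and $\Lambda'(0)>0$. We call $\Lambda$ a \emph{chart} for $A\in\B(X)$ if, for all sufficiently small $w$ with $\re w>0$, we have $\Lambda(w)\in\rho(A)$ and
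\begin{equation}\label{eq:chart}
R(\Lambda(w),A)=H(w)+D(w)R(e^w,F).
\end{equation}
Here $F\in\B(X)$ is required to be power-bounded, $H$ and $D$ are $\B(X)$-valued functions holomorphic in a full neighbourhood of $0$, and each $D(w)$ commutes with $F$.

\begin{lem}\label{lem:chart}
Let $A\in\B(X)$ and let $f$ be holomorphic near $\sigma(A)\cup\{0\}$, with $f(0)=1$ and $f'(0)>0$. If $f(A)$ is power-bounded, then the local inverse of $\log f$ at $0$ is a chart for $A$.
\end{lem}

\begin{proof}
The divided difference $\Delta(\lambda,z)=(f(\lambda)-f(z))/(\lambda-z)$ is holomorphic in both variables, and $(\lambda-A)\Delta(\lambda,A)=f(\lambda)-f(A)$. Hence for small $\lambda$ with $|f(\lambda)|>1$ we have $\lambda\in\rho(A)$ and
\begin{equation}\label{eq:divided}
R(\lambda,A)=\Delta(\lambda,A)R(f(\lambda),f(A)).
\end{equation}
This is \eqref{eq:chart} with $F=f(A)$ and $H=0$.
\end{proof}

We can now state the localisation result.

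\begin{thm}\label{thm:transfer}
Let $\Lambda$ be a chart for $A\in\B(X)$. Let $g$ be holomorphic near $\sigma(A)\cup\{0\}$, with $g(0)=1$, $g'(0)>0$ and $|g|<1$ on $\sigma(A)\setminus\{0\}$, and set $G(w)=\log g(\Lambda(w))$. Suppose that, for some even integer $N\ge2$,
$$\re G(i\theta)\le-c\theta^N$$
for all small real $\theta$, and that one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] $G(w)=G'(0)w+O(w^N)$ as $w\to0$;
\item[\textup{(b)}] $X$ is a Hilbert space.
\end{enumerate}
Then $g(A)$ is power-bounded and $\|Ag(A)^n\|=O(n^{-1/N})$ as $n\to\infty$.
\end{thm}

\begin{proof}
Let $j\in\{0,1\}$. We begin by reducing $A^jg(A)^n$ to an integral over a short arc. Choose $\theta_0\in(0,1)$ so small that the local hypotheses hold on a neighbourhood of the disc $|w|\le2\theta_0$, and that $\Lambda$ is injective and $\re G'>0$ there. Choose $\eta\in(0,\theta_0)$ such that $\re G(\eta\pm i\theta_0)<0$. Let $Q$ be the rectangle $|\re w|\le\eta$, $|\im w|\le\theta_0$, and let $E$ be its right edge, oriented upwards. As $\re G$ increases with $\re w$, it is negative on the other three edges.

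Let $K$ consist of the images of these three edges under $\Lambda$, together with the set $\sigma(A)\setminus\Lambda(\operatorname{int}Q)$. Then $K$ is compact and $|g|<1$ on $K$. Cover $K$ by a finite union $V$ of open discs such that $g$ is holomorphic near $\overline V$ and $|g|\le\varrho<1$ on $\overline V$. The boundary $\Gamma$ of $V\cup\Lambda(Q)$ is a piecewise smooth cycle surrounding $\sigma(A)$. Both $\Gamma$ and $\Lambda(E)$ are compact subsets of $\rho(A)$, and they coincide outside $\overline V$. The Riesz--Dunford formula therefore gives
$$A^jg(A)^n=\frac1{2\pi i}\int_E\Lambda(w)^j\Lambda'(w)e^{nG(w)}R(\Lambda(w),A)\,\dd w+O(\varrho^n).$$

Insert \eqref{eq:chart}. In the term containing $H$ we may replace $E$ by the other three edges, so this term is $O(\varrho^n)$. In the term containing $D$ we take $n>1/\eta$ and move $E$ to the line $\re w=1/n$. Since $\|R(e^w,F)\|\lesssim n$ for $\re w\ge1/n$, the two horizontal pieces contribute $O(n\varrho^n)$. From now on let $w=1/n+i\theta$. As $G$ is Lipschitz on $Q$, we have
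\begin{equation}\label{eq:gauss}
|e^{nG(w)}|\lesssim e^{-cn\theta^N},\quad|\theta|\le\theta_0.
\end{equation}
Fix $\chi\in C_c^\infty(-\theta_0,\theta_0)$ equal to $1$ near $0$. By \eqref{eq:gauss}, multiplying the integrand by $\chi^2$ causes an exponentially small error. It remains to show that $\|I_n\|\lesssim n^{-j/N}$, where
$$I_n=\frac1{2\pi}\int_{-\pi}^\pi\chi(\theta)w^je^{nG(w)}D_n(\theta)R(e^w,F)\,\dd\theta$$
and $D_n(\theta)=\chi(\theta)(\Lambda(w)/w)^j\Lambda'(w)D(w)$. The functions $D_n$ are bounded in $C^2$ uniformly in $n$, and in particular $\|D_n\|_W\lesssim1$.

Suppose that (a) holds, and let $a=G'(0)>0$. Expanding $R(e^w,F)=\sum_{l\ge0}e^{-(l+1)w}F^l$, we see that $\|I_n\|\lesssim\|v_n\|_W$, where
$$v_n(\theta)=\chi(\theta)w^je^{nG(w)-i\lfloor na\rfloor\theta}.$$
Put $\tau=n^{1/N}|\theta|$. Then $|w|\le n^{-1/N}(1+\tau)$, and $|nG'(w)-\lfloor na\rfloor|\lesssim1+n|w|^{N-1}$ by (a). Hence
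$$|v_n(\theta)|\lesssim n^{-j/N}(1+\tau)e^{-c\tau^N},\quad|v_n'(\theta)|\lesssim n^{(1-j)/N}(1+\tau)^Ne^{-c\tau^N}.$$
It follows that $\|v_n\|_2\lesssim n^{-(j+1/2)/N}$ and $\|v_n'\|_2\lesssim n^{-(j-1/2)/N}$, and \eqref{eq:carlson} gives the required bound.

Suppose that (b) holds. Here we use the well-known argument of \cite{Gom99,SF00}. Write $R_\theta=R(e^w,F)$. By Parseval's identity,
$$\int_{-\pi}^\pi\big(\|R_\theta x\|^2+\|R_\theta^*x\|^2\big)\,\dd\theta\lesssim n\|x\|^2,\quad x\in X.$$
We integrate by parts in $I_n$, using that $\partial_\theta e^{nG(w)}=inG'(w)e^{nG(w)}$ and $\partial_\theta R_\theta=-ie^wR_\theta^2$. Since $D_n(\theta)$ commutes with $R_\theta$ and $|w^je^{nG(w)}|\lesssim n^{-j/N}$, we obtain for unit vectors $x,y$ that
$$|\langle I_nx,y\rangle|\lesssim\frac1n\int_{-\pi}^\pi\big(\|R_\theta x\|+n^{-j/N}\|R_\theta x\|\|R_\theta^*y\|\big)\,\dd\theta\lesssim n^{-1/2}+n^{-j/N}.$$
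As $N\ge2$, the proof is complete.
\end{proof}

\section{Schemes of odd order}\label{sec:odd}

Given a scheme $r$, write
$$\log r(z)=z+\sum_{j\ge k}c_jz^j$$
near $0$, where $k\ge2$, the $c_j$ are real and $c_k\ne0$. The order of $r$ is $k-1$. Let $d$ be the least even index such that $c_d\ne0$, and let $\gamma=(-1)^{d/2}c_d$. Then
\begin{equation}\label{eq:axis}
\log|r(iy)|=\gamma y^d+O(y^{d+2}),\quad y\to0.
\end{equation}
The scheme is amplifying if $\gamma>0$, and we call it \emph{damping} if $\gamma<0$. If there is no such index, as for the Crank--Nicolson scheme $(2+z)/(2-z)$, then $|r|=1$ on the imaginary axis and we set $d=\infty$. In all cases, integrating $r'/r$ along a horizontal segment gives
\begin{equation}\label{eq:modulus}
\log|r(z)|=x\big(1+O(|z|)\big)+\log|r(iy)|,\quad z=x+iy\to0.
\end{equation}

The first step is valid whatever the order. We shall also need it for a function which is not rational.

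\begin{prp}\label{prp:suff}
Let $k\ge2$ be an integer, let $r$ be holomorphic near $0$ with $r(z)=e^z+O(z^k)$, and suppose that $A\in\B(X)$ satisfies $(D_k)$. Then there exists $h_0>0$ such that
\begin{equation}\label{eq:uniform}
\|r(hA)^n\|\lesssim1\quad\mbox{and}\quad\|Ar(hA)^n\|\lesssim(1+nh)^{-1/k},
\end{equation}
uniformly for $n\ge0$ and $0<h\le h_0$.
\end{prp}

\begin{proof}
We have $\|A^ke^{tA}\|\le\|Ae^{tA/k}\|^k\lesssim(1+t)^{-1}$. Write $r(z)-e^z=z^ku(z)$ with $u$ holomorphic near $0$. For small $h\le1$ let $T=e^{hA}$ and $B=h^kA^ku(hA)$, so that $r(hA)=T+B$ and
$$\|BT^n\|\lesssim\frac{h^k}{1+nh}\le\frac{h^{k-1}}{n+1},\qquad\|AT^n\|\lesssim\frac{h^{-1/k}}{(n+1)^{1/k}}.$$
Thus Lemma~\ref{lem:pert} applies once $h$ is small enough. It gives the first estimate in \eqref{eq:uniform}, and with $C=A$ it gives $\|Ar(hA)^n\|\lesssim(h+nh)^{-1/k}$. These two bounds imply the second estimate.
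\end{proof}

We now come to the first of our main results. Note that boundedness of the semigroup is not assumed.

\begin{thm}\label{thm:odd}
Let $X$ be a Banach space, let $A\in\B(X)$ satisfy \eqref{eq:spec}, and let $r$ be an amplifying scheme of odd order $k-1$. The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $r(hA)$ is power-bounded for some $h>0$;
\item[\textup{(ii)}] $r$ is stable for $A$;
\item[\textup{(iii)}] the semigroup $(e^{tA})_{t\ge0}$ is bounded and $\|Ae^{tA}\|=O(t^{-1/k})$ as $t\to\infty$.
\end{enumerate}
If these conditions hold, then so does \eqref{eq:uniform}.
\end{thm}

\begin{proof}
In view of Proposition~\ref{prp:suff} we need only show that (i) implies (iii). By Lemma~\ref{lem:chart} the local inverse $\Lambda$ of $\lambda\mapsto\log r(h\lambda)$ is a chart for $A$. Let $g(\lambda)=e^{h\lambda}$. Then $|g|<1$ on $\sigma(A)\setminus\{0\}$ by \eqref{eq:spec}, and
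$$G(w)=h\Lambda(w)=w-c_kw^k+O(w^{k+1}).$$
Since $k$ is even we have $d=k$, so $\re G(i\theta)=-\gamma\theta^k+O(|\theta|^{k+1})$ with $\gamma>0$. Theorem~\ref{thm:transfer}(a) with $N=k$ gives the estimates in (iii) for $t=nh$. They follow for all $t$ because $e^{tA}$ is bounded for $0\le t\le h$.
\end{proof}

\begin{rem}
The Taylor polynomial of $e^z$ of degree $q$ is amplifying precisely when $q\equiv1$ or $2\pmod4$. For example, the polynomial of degree $5$ detects the rate $t^{-1/6}$. For any even $k$, adding $(-1)^{k/2}z^k$ to the Taylor polynomial of degree $k$ gives an amplifying scheme of order $k-1$. So each of the conditions $(D_2),(D_4),(D_6),\dotsc$ can be tested by an explicit scheme.
\end{rem}

\begin{rem}
The stability of a damping scheme of odd order carries no information about decay. Indeed, suppose only that $A\in\B(X)$ generates a bounded semigroup. Then $\Lambda(w)=w$ is a chart, and \eqref{eq:axis} and \eqref{eq:modulus} show that $|r(h\lambda)|<1$ on $\sigma(A)\setminus\{0\}$ for small $h$. Hence $r$ is stable for $A$ by Theorem~\ref{thm:transfer}(a); compare \cite{BrT79} for A-stable schemes. By part (b) of the theorem, on a Hilbert space the same is true of damping schemes of any order.
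\end{rem}

\section{Schemes of even order}\label{sec:even}

When $k$ is odd, the leading error term $c_kz^k$ changes the phase of an oscillation but not its amplitude. On a Hilbert space this does no harm, and the relevant exponent is $d$.

\begin{thm}\label{thm:hilbert}
Let $X$ be a Hilbert space, let $A\in\B(X)$ satisfy \eqref{eq:spec}, and let $r$ be an amplifying scheme of any order. The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $r(hA)$ is power-bounded for some $h>0$;
\item[\textup{(ii)}] $r$ is stable for $A$;
\item[\textup{(iii)}] the semigroup $(e^{tA})_{t\ge0}$ is bounded and $\|Ae^{tA}\|=O(t^{-1/d})$ as $t\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i) and define $\Lambda$, $g$ and $G=h\Lambda$ as in the proof of Theorem~\ref{thm:odd}. Since $|r(G(i\theta))|=1$ and $\im G(i\theta)\sim\theta$, it follows from \eqref{eq:axis} and \eqref{eq:modulus} that $\re G(i\theta)\sim-\gamma\theta^d$. Theorem~\ref{thm:transfer}(b) now gives (iii).

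Assume (iii) and write $r=r_1r_2$, where $r_2(z)=\exp(z/2+2c_dz^d)$. Since $r_2(2z)=e^z+O(z^d)$, Proposition~\ref{prp:suff} shows that $r_2(hA)$ is power-bounded for small $h$. Moreover,
$$\log|r_1(x+iy)|=x\big(\tfrac12+o(1)\big)-\gamma y^d\big(1+o(1)\big),\quad x+iy\to0.$$
So for small $h$ we may apply Theorem~\ref{thm:transfer}(b) with $\Lambda(w)=w$ and $g(\lambda)=r_1(h\lambda)$. Thus $r(hA)$ is a product of two commuting power-bounded operators, which proves (ii). Clearly (ii) implies (i).
\end{proof}

On a Banach space the phase error matters. We prepare for this with an estimate in which the oscillation it causes compensates for a loss in size. Let $r$ be an amplifying scheme of even order, so that $k$ is odd and $d\ge k+1\ge4$. Fix $\varrho>0$ such that $\log r$ is holomorphic for $|z|<2\varrho$, and let $\G$ be the multiplicative semigroup of all functions
\begin{equation}\label{eq:Psi}
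\Psi(z)=(z/\varrho)^l\prod_{i=1}^nr(h_iz),\quad l,n\ge0,\quad0<h_i\le1.
\end{equation}
For small $s>0$ let
\begin{equation}\label{eq:param}
\delta=2^{d+2}\gamma s^d,\qquad t=t(s)=\frac{\log(1/s)}{2\delta},
\end{equation}
and for $f$ holomorphic in the disc $|z|<2\varrho$ define
$$\ell_s(f)=\frac1s\int_s^{2s}f(-\delta+iy)e^{-t(-\delta+iy)}\,\dd y.$$

\begin{lem}\label{lem:osc}
There exists $s_0>0$ such that $|\ell_s(\Psi)|\lesssim1$ uniformly for $\Psi\in\G$ and $0<s\le s_0$.
\end{lem}

\begin{proof}
Let $P$ be the rectangle $-\delta\le\re z\le0$, $s\le\im z\le2s$, and let $J$ be its left edge. We take $s$ so small that $|z|\le\varrho/2$ on $P$. Note that $|e^{-tz}|\le s^{-1/2}$ on $P$, with equality on $J$. Write $L=\log r$. For small $s$ the following hold uniformly in $h\in(0,1]$. On $P$ we have $\re L(hz)\lesssim h^ds^d$, and for $z=-\delta+iy\in J$ we have
\begin{gather}
\re L(hz)\le-h\delta/2,\qquad|\partial_y\re L(hz)|\lesssim h\delta/s,\label{eq:amp}\\
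\partial_y^2\im L(hz)=k(k-1)c_k\im(i^k)\,h^ky^{k-2}\big(1+O(s)\big).\label{eq:phase}
\end{gather}
Indeed, the two bounds on $\re L$ follow from \eqref{eq:axis}, \eqref{eq:modulus} and the choice of $\delta$. Next, $\partial_y\re L(hz)=-h\im L'(hz)$, where $\im L'(ihy)=O(s^{d-1})$ and $L'(hz)-L'(ihy)=O(\delta)$. Finally, \eqref{eq:phase} holds because $z=iy(1+O(s))$, because $L''(hz)=k(k-1)c_k(hz)^{k-2}(1+O(s))$, and because $\im(i^k)=\pm1$.

Let $\Psi$ be as in \eqref{eq:Psi} and put $m_j=\sum_ih_i^j$. Suppose first that $m_k\le s^{-d}$. Then $m_d\le s^{-d}$ as well, so $|\Psi|\lesssim1$ on $P$. By Cauchy's theorem we may replace $J$ by the other three edges of $P$. The edge on the imaginary axis contributes $O(1)$ to $\ell_s(\Psi)$, and the horizontal edges contribute $O(\delta s^{-3/2})=O(1)$.

Suppose now that $m_k>s^{-d}$. The integrand in $\ell_s(\Psi)$ is $s^{-1/2}b(y)e^{i\Phi(y)}$, where
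$$b(y)=(z/\varrho)^l\prod_{i=1}^n|r(h_iz)|,\qquad\Phi(y)=-ty+\sum_{i=1}^n\im L(h_iz).$$
By \eqref{eq:amp} we have $|b|\le1$ and $|b'|\lesssim l2^{-l}+s^{-1}m_1\delta e^{-m_1\delta/2}\lesssim s^{-1}$, so $\|b'\|_1\lesssim1$. The terms in \eqref{eq:phase} all have the same sign, and hence
$$|\Phi''|\gtrsim m_ks^{k-2}\ge s^{k-2-d}\ge s^{-3}.$$
Now \eqref{eq:vdc} gives $|\ell_s(\Psi)|\lesssim s^{-1}s^{-1/2}s^{3/2}=1$.
\end{proof}

The following is our second main result. The idea of building a counterexample out of specially chosen complex measures is taken from \cite{BT10}, although our measures and the estimate they satisfy are different.

\begin{thm}\label{thm:even}
Let $r$ be a scheme of even order $k-1$.
\begin{enumerate}
\item[\textup{(a)}] The scheme is stable for every bounded operator satisfying $(D_k)$. On the other hand, let $\omega\colon[0,\infty)\to[1,\infty)$ be non-decreasing and unbounded. Then there exist a Banach space $X$ and an operator $A\in\B(X)$ satisfying \eqref{eq:spec} such that $\|e^{tA}\|\le1$ and
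$$\|Ae^{tA}\|\le2\omega(t)t^{-1/k},\quad t>0,$$
but $r(hA)$ is not power-bounded for any $h>0$.
\item[\textup{(b)}] Let $r$ be amplifying. If $A\in\B(X)$ satisfies \eqref{eq:spec} and generates a bounded semigroup, and if $r(hA)$ is power-bounded for some $h>0$, then
$$\|Ae^{tA}\|=O\bigg(\Big(\frac{\log t}{t}\Big)^{1/d}\bigg),\quad t\to\infty.$$
\item[\textup{(c)}] Let $r$ be amplifying. Then there exist a Banach space $X$ and an operator $A\in\B(X)$ satisfying \eqref{eq:spec} such that $\|e^{tA}\|\le1$ for $t\ge0$, $\|r(hA)\|\le1$ for $0<h\le1$, and
$$\|Ae^{tA}\|\asymp\Big(\frac{\log t}{t}\Big)^{1/d},\quad t\to\infty.$$
\end{enumerate}
\end{thm}

\begin{proof}
The first statement in (a) follows from Proposition~\ref{prp:suff}. For the second, let $Y$ be the space of functions in $L^1(\RR)$ whose Fourier transform is supported in $[-1,1]$, and let $Z$ be differentiation on $Y$. Then $\|Z\|\le1$ by Bernstein's inequality, and the translations $e^{tZ}$ are isometries. Choose $s_j\in(0,1]$, $j\ge1$, such that $s_j\to0$ and $\omega(s_j^{-k})\ge j$, and set
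$$A_j=s_jZ-\delta_j,\qquad\delta_j=(s_j/j)^k.$$
Let $A$ be the direct sum of the $A_j$ on $X=\ell^1(Y)$. Then $\|e^{tA}\|\le1$ and $\|A_je^{tA_j}\|\le2s_je^{-\delta_jt}$. If $t\le s_j^{-k}$ this last quantity is at most $2t^{-1/k}$. Otherwise it equals
$$2jt^{-1/k}(\delta_jt)^{1/k}e^{-\delta_jt}\le2\omega(t)t^{-1/k}.$$
Since $s_j\to0$ we also have $\|Ae^{tA}\|\to0$, and \eqref{eq:spec} follows from the spectral mapping theorem.

Suppose that $r(hA)$ is power-bounded. Given $\tau>0$, let $n_j=\lceil\tau(hs_j)^{-k}\rceil$. Then $n_j\delta_j\to0$ and $A_j/s_j\to Z$ as $j\to\infty$, so
$$n_j\big(\log r(hA_j)-hs_jZ\big)\to\tau c_kZ^k$$
in norm. Hence $\|r(hA_j)^{n_j}\|\to\|\exp(\tau c_kZ^k)\|$, and this limit must be bounded in $\tau$. Take a non-zero $f\in Y$ with $\hat f\in C_c^\infty(1/2,1)$ and let $f_\tau=\exp(\tau c_kZ^k)f$. Since $k$ is odd, $\hat f_\tau(\xi)=e^{\pm i\tau c_k\xi^k}\hat f(\xi)$. Thus $\|f_\tau\|_2=\|f\|_2$, while $\|f_\tau\|_\infty\lesssim\tau^{-1/2}$ by \eqref{eq:vdc}. Therefore $\|f_\tau\|_1\gtrsim\tau^{1/2}$, a contradiction.

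For (b) we use the following result of Seifert \cite[Theorem~2.11]{Sei16}; see also \cite[Corollary~2.5]{PrS25}. If $T$ is power-bounded, $\sigma(T)\cap\T\subset\{1\}$ and $\|R(e^{i\theta},T)\|=O(|\theta|^{-d})$ as $\theta\to0$, then $\|T^n(I-T)\|=O((\log n/n)^{1/d})$. By \eqref{eq:divided} and \eqref{eq:axis},
$$\|R(is,A)\|\lesssim\frac1{|r(ihs)|-1}\lesssim|s|^{-d}$$
for small real $s\ne0$. Let $T=e^{aA}$, where $a>0$ and $a\|A\|\le1$. The function $(e^\lambda-e^z)/(\lambda-z)$ has no zeros with $|\lambda-z|<2\pi$. So for $|\theta|\le\pi$ the operators $e^{i\theta}-T$ and $i\theta-aA$ differ by an invertible factor depending continuously on $\theta$. Hence the quoted result applies to $T$, and the case $\theta=0$ of the factorisation turns its conclusion into (b).

To prove (c), consider the holomorphic functions $f$ on the disc $|z|<2\varrho$ for which the seminorm
$$\|f\|=\sup\big\{|\ell_s(\Psi f)|:\Psi\in\G,\ 0<s\le s_0\big\}$$
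is finite. By Lemma~\ref{lem:osc} these include the constant function $1$. Let $X$ be obtained by factoring out the null space and completing. Multiplication by any element of $\G$ is a contraction on $X$. In particular, multiplication by $z$ defines an operator $A$ with $\|A\|\le\varrho$. If $g(z)=\sum_jg_jz^j$ is holomorphic for $|z|<2\varrho$, then termwise integration gives
$$\bigg\|\Big(g-\sum_{j\le n}g_jz^j\Big)f\bigg\|\le\sum_{j>n}|g_j|\varrho^j\|f\|,$$
so $g(A)$ is multiplication by $g$. Thus $r(hA)$ is a contraction for $0<h\le1$, and so is $e^{tA}=\lim_nr(tA/n)^n$ for $t\ge0$. For real $y\ne0$ we have $|r(ihy)|>1$ when $h$ is small, so $iy\notin\sigma(A)$. This proves \eqref{eq:spec}. Finally, for $t=t(s)$ we have
$$\|Ae^{tA}\|\,\|1\|\ge|\ell_s(ze^{tz})|=\big|-\delta+\tfrac32is\big|\ge s.$$
By \eqref{eq:param} every large $t$ is of the form $t(s)$, with $s\asymp(\log t/t)^{1/d}$. This gives the lower bound, and the upper bound follows from (b).
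\end{proof}

\begin{rem}
If $\omega$ grows slowly, then the semigroup in (a) decays faster than the one in (c). So on Banach spaces the stability of an amplifying scheme of even order is not equivalent to any upper bound on the rate of decay.
\end{rem}

\begin{rem}
Two schemes of even order may together remove the logarithm. For Heun's scheme $r_1$ and the Crank--Nicolson scheme $r_2$ we have
$$\log r_1(z)=z-\frac{z^3}6+\frac{z^4}8+O(z^5),\qquad\log r_2(z)=z+\frac{z^3}{12}+O(z^5),$$
so $r_1(z/3)r_2(z/3)^2$ is an amplifying scheme of order $3$. By Theorem~\ref{thm:odd}, if \eqref{eq:spec} holds and $r_1(hA)$ and $r_2(hA)$ are power-bounded for the same $h>0$, then $A$ satisfies $(D_4)$.
\end{rem}

\section{General polynomial rates}\label{sec:frac}

The exponents in Theorem~\ref{thm:odd} are even integers because schemes are holomorphic at the origin. To reach other exponents we use fractional powers, and we work in Dungey's original discrete setting. For a power-bounded operator $T$ and $\beta>0$, the operator $(I-T)^\beta$ is given by the absolutely convergent binomial series. Since $I-T$ is sectorial, we have the moment inequality \cite[Proposition~6.6.4]{Haa06}
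\begin{equation}\label{eq:moment}
\|(I-T)^ax\|\lesssim\|x\|^{1-a/b}\|(I-T)^bx\|^{a/b},\quad x\in X,
\end{equation}
for fixed $0<a<b$.

\begin{thm}\label{thm:frac}
Let $X$ be a Banach space, let $T\in\B(X)$ be power-bounded with $\sigma(T)\cap\T\subset\{1\}$, and let $\beta>1$. The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\|T^n(I-T)\|=O(n^{-1/\beta})$ as $n\to\infty$;
\item[\textup{(ii)}] $T+\zeta(I-T)^\beta$ is power-bounded for all sufficiently small $\zeta\in\CC$.
\end{enumerate}
If $\beta$ is not an odd integer, they are also equivalent to:
\begin{enumerate}
\item[\textup{(iii)}] $T+\varepsilon\cos(\pi\beta/2)(I-T)^\beta$ is power-bounded for some $\varepsilon>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $B=(I-T)^\beta$. Condition (i) is equivalent to
\begin{equation}\label{eq:BT}
\|BT^n\|=O(n^{-1}),\quad n\to\infty.
\end{equation}
Indeed, (i) gives $\|(I-T)^bT^n\|=O(n^{-b/\beta})$ for integers $b>\beta$, and both implications then follow from \eqref{eq:moment}. By Lemma~\ref{lem:pert}, \eqref{eq:BT} implies (ii). Conversely, assume (ii) and consider the operators corresponding to $\zeta=\pm\varepsilon,\pm i\varepsilon$ for a small $\varepsilon>0$. They commute, so by the multinomial theorem their convex combinations are power-bounded with a common bound. Cauchy's estimate for the derivative of $\zeta\mapsto(T+\zeta B)^n$ at $0$ now gives \eqref{eq:BT}.

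Clearly (ii) implies (iii). It remains to deduce \eqref{eq:BT} from (iii) when $\kappa=\cos(\pi\beta/2)$ is non-zero. Let $f(\lambda)=\lambda+\varepsilon\kappa(1-\lambda)^\beta$ for $|\lambda|\le1$, so that $f(T)$ is power-bounded. For small real $\theta$ we may write $f(e^{i\theta})=e^{i\theta+\psi(\theta)}$, where
\begin{equation}\label{eq:psi}
\re\psi(\theta)\sim\varepsilon\kappa^2|\theta|^\beta,\qquad|\psi'(\theta)|\lesssim|\theta|^{\beta-1}.
\end{equation}
Fix a small $\theta_0>0$ such that $\re\psi(\theta)\ge c|\theta|^\beta$ for $|\theta|\le\theta_0$. Let $\Gamma$ be the boundary of
$$\Omega=\{\lambda\in\DD:|\lambda|<\varrho\mbox{ or }|\arg\lambda|<\theta_0\}.$$
Here $\varrho<1$ is chosen so close to $1$ that $\sigma(T)\setminus\{1\}\subset\Omega$ and $|f|>1$ on the two radial segments of $\Gamma$, and in such a way that $f$ has no zero of modulus $\varrho$. Then $f$ has no zeros on $\Gamma$ and only finitely many in $\Omega$. These lie in $b_0\Omega$ for some $b_0\in(0,1)$. Let $g(\lambda)=\lambda^N/f(\lambda)$, where the integer $N$ is so large that $|g|<1$ on $\Gamma\setminus\{1\}$ and $|g|\le(2\|f\|_W)^{-1}$ on $b_0\Gamma$. Here $\|f\|_W$ is the sum of the moduli of the Taylor coefficients of $f$.

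For $1/2\le b<1$ we have $\sigma(bT)\subset\Omega$, and we set
$$P_{n,b}=\frac1{2\pi i}\int_\Gamma(1-\lambda)^\beta g(\lambda)^nR(\lambda,bT)\,\dd\lambda.$$
We claim that $\|P_{n,b}\|\lesssim n^{-1}$ uniformly in $b$. On the part of $\Gamma$ outside a fixed neighbourhood of $1$ the resolvent is uniformly bounded and $g^n$ is exponentially small. We may therefore restrict the integral to the arc $\lambda=e^{i\theta}$ and insert a function $\chi\in C_c^\infty(-\theta_0,\theta_0)$ equal to $1$ near $0$. By the Neumann series the resulting operator has norm $\lesssim\|v_n\|_W$, where $v_n(\theta)=\chi(\theta)(1-e^{i\theta})^\beta e^{-n\psi(\theta)}$. From \eqref{eq:psi} we obtain $\|v_n\|_2\lesssim n^{-1-1/(2\beta)}$ and $\|v_n'\|_2\lesssim n^{-1+1/(2\beta)}$, so the claim follows from \eqref{eq:carlson}.

Since $f(\lambda)g(\lambda)=\lambda^N$, we have
\begin{equation}\label{eq:defect}
(I-bT)^\beta(bT)^{Nn}-f(bT)^nP_{n,b}=\frac1{2\pi i}\int_\Gamma(1-\lambda)^\beta g(\lambda)^nE(\lambda)\,\dd\lambda,
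\end{equation}
where $E(\lambda)=(f(\lambda)^n-f(bT)^n)R(\lambda,bT)$. If $f(\lambda)^n=\sum_la_l\lambda^l$, then
$$E(\lambda)=\sum_{l\ge1}a_l\sum_{j=0}^{l-1}\lambda^j(bT)^{l-1-j}.$$
Thus $E$ extends holomorphically to $\DD$, with $\|E(\lambda)\|\lesssim\|f\|_W^n/(1-|\lambda|)$. By the residue theorem we may replace $\Gamma$ by $b_0\Gamma$ in \eqref{eq:defect}, and so the right-hand side is $O(2^{-n})$ uniformly in $b$. Letting $b\to1$ for fixed $n$, we conclude that
$$\|BT^{Nn}\|\lesssim n^{-1}\|f(T)^n\|+2^{-n}\lesssim n^{-1}.$$
As $T$ is power-bounded, \eqref{eq:BT} follows.
\end{proof}

\begin{rem}
If $\beta$ is an odd integer, then no single value of $\zeta\in\CC$ suffices. Indeed, $\re(\zeta(-i\theta)^\beta)\le0$ on one side of $\theta=0$. Let $T$ be multiplication by $\lambda(\theta)=\exp(i\theta-|\theta|^{\beta+1/2})$ on the $L^2$-space of a short interval on that side with endpoint $0$. Then
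$$|\lambda+\zeta(1-\lambda)^\beta|\le|\lambda|\big(1+O(|\theta|^{\beta+1})\big)\le1,$$
so $T+\zeta(I-T)^\beta$ is a contraction, whereas $\|T^n(I-T)\|\asymp n^{-1/(\beta+1/2)}$.
\end{rem}

\section{Discretisation of coupled systems}\label{sec:coupled}

We now return to \eqref{eq:system}. Let $X=\ell^p(\ZZ;\CC^m)$ with $1\le p\le\infty$, let $S$ be the right shift, and let $A=A_0+A_1S$, where the matrices act on each coordinate. Write $R_\lambda=R(\lambda,A_0)$. Following \cite{PS17}, we assume throughout this section that $A_1\ne0$, that $\sigma(A_0)\subset\CC_-$, and that there is a rational \emph{characteristic function} $\phi$ such that
$$A_1R_\lambda A_1=\phi(\lambda)A_1,\qquad|\phi(0)|=1,\qquad|\phi(is)|<1\quad\mbox{for }s\in\RR\setminus\{0\}.$$
By \cite[Theorem~2.3]{PS17} and its proof, $\sigma(A)\setminus\sigma(A_0)$ is the set of $\lambda\in\rho(A_0)$ such that $|\phi(\lambda)|=1$, and for $\lambda\in\rho(A_0)$ with $|\phi(\lambda)|<1$ we have
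\begin{equation}\label{eq:res}
R(\lambda,A)=R_\lambda+R_\lambda A_1R_\lambda S(I-\phi(\lambda)S)^{-1}.
\end{equation}
Since $\phi$ vanishes at infinity, the maximum principle gives $|\phi(\lambda)|<1$ for $\re\lambda>0$, and so \eqref{eq:spec} holds. The \emph{resolvent growth parameter} is the even integer $N$ such that $1-|\phi(is)|\asymp s^N$ as $s\to0$; see \cite[Lemma~2.6]{PS17}. The continuous-time systems treated in \cite{PS18} all have $N=2$.

Let $\nu(\lambda)=-\log(\phi(\lambda)/\phi(0))$. Near $0$ this function maps the right half-plane into itself, which forces $\nu'(0)>0$. Let $\Lambda$ be its local inverse. Then $\phi(\Lambda(w))=\phi(0)e^{-w}$, and \eqref{eq:res} shows that $\Lambda$ is a chart for $A$, with $F=\phi(0)S$. Near $0$ the spectrum of $A$ is the curve $\theta\mapsto\Lambda(i\theta)$. Since $\re\nu(x+iy)=x(\nu'(0)+o(1))+\re\nu(iy)$ and $\re\nu(iy)\asymp y^N$, we obtain
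\begin{equation}\label{eq:curve}
-\re\Lambda(i\theta)\asymp\theta^N\quad\mbox{as }\theta\to0,\qquad\re\lambda\le-c|\lambda|^N\quad\mbox{for }\lambda\in\sigma(A).
\end{equation}

The next lemma is the form taken here by the classical instability of dispersive difference schemes \cite{Tho65,BTW75}. We include a proof because our operators are matrix-valued.

\begin{lem}\label{lem:disp}
Let $p\ne2$ and let $g$ be holomorphic near $\sigma(A)$, with $g(0)=1$. Suppose that
$$G(w):=\log g(\Lambda(w))=aw+bw^j+O(w^{j+1}),$$
where $a>0$, $j\ge2$, $b\ne0$ and $\re(bi^j)=0$. Then $g(A)$ is not power-bounded.
\end{lem}

\begin{proof}
Choose $u\in\CC^m$ with $A_1u\ne0$, and let $v(\theta)=R_{\Lambda(i\theta)}A_1u$. For smooth $f$ supported near $0$ define $x[f]\in X$ by
$$x[f]_l=\phi(0)^l\int f(\theta)v(\theta)e^{-il\theta}\,\dd\theta,\quad l\in\ZZ.$$
For $\lambda=\Lambda(i\theta)$ we have $(A_0+\phi(\lambda)^{-1}A_1)v(\theta)=\lambda v(\theta)$. Hence $A$ acts on $x[f]$ by multiplying $f$ by $\Lambda(i\theta)$, and consequently $g(A)^n$ acts by multiplying $f$ by $e^{nG(i\theta)}$.

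Fix a non-zero $\chi\ge0$ in $C_c^\infty(1,2)$. Given $\tau\ge1$, let $\varepsilon=(\tau/n)^{1/j}$, where $n$ is so large that $\tau\varepsilon$ is small. Put $f_0(\theta)=\chi(\theta/\varepsilon)$ and $f_\pm(\theta)=e^{\pm nG(i\theta)}f_0(\theta)$. The constants below do not depend on $\tau$ or $n$. The entries of $x[f_0]$ have norm $\lesssim\varepsilon(1+\varepsilon|l|)^{-2}$ by integration by parts, and norm $\gtrsim\varepsilon$ for $|l|\le c/\varepsilon$ because $v(0)\ne0$. Thus $\|x[f_0]\|_p\asymp\varepsilon^{1-1/p}$.

On $[\varepsilon,2\varepsilon]$ the function $n\re G(i\theta)$ has supremum norm and total variation $O(\tau\varepsilon)$, while $|n\partial_\theta^2\im G(i\theta)|\asymp\tau\varepsilon^{-2}$. Parseval's identity and \eqref{eq:vdc} therefore give
$$\|x[f_\pm]\|_2^2\asymp\varepsilon,\qquad\|x[f_\pm]\|_\infty\lesssim\varepsilon\tau^{-1/2}.$$
By H\"older's inequality, $\|x[f_+]\|_p\gtrsim\varepsilon^{1-1/p}\tau^{1/p-1/2}$ if $p<2$, and $\|x[f_-]\|_p\lesssim\varepsilon^{1-1/p}\tau^{1/p-1/2}$ if $p>2$. Since $g(A)^n$ maps $x[f_-]$ to $x[f_0]$ and $x[f_0]$ to $x[f_+]$, in either case $\|g(A)^n\|\gtrsim\tau^{|1/p-1/2|}$. As $\tau$ was arbitrary, the result follows.
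\end{proof}

We can now answer the third question of the introduction.

\begin{thm}\label{thm:coupled}
Let $A$ be as above, with resolvent growth parameter $N$, and let $r$ be a scheme of order $k-1$.
\begin{enumerate}
\item[\textup{(a)}] If $p=2$, then $r$ is stable for $A$ if and only if $N\le d$ or $r$ is not amplifying.
\item[\textup{(b)}] If $p\ne2$ and $A$ generates a bounded semigroup on $X$, then $r$ is stable for $A$ if and only if $N\le k$ or $r$ is damping and of odd order.
\end{enumerate}
In both cases, if $r$ is not stable for $A$ then $r(hA)$ is not power-bounded for any $h>0$.
\end{thm}

\begin{proof}
If $r$ is amplifying and $N>d$, then \eqref{eq:axis}, \eqref{eq:modulus} and \eqref{eq:curve} show, for each $h>0$, that $|r(h\Lambda(i\theta))|>1$ for small $\theta\ne0$. So $r(hA)$ is not power-bounded, whatever the value of $p$. In all other cases the same three formulas give, for small $h$,
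\begin{equation}\label{eq:inside}
\log|r(h\lambda)|\le\frac h2\re\lambda+O\big(h^2|\lambda|^N\big)\le-ch|\lambda|^N,\quad\lambda\in\sigma(A).
\end{equation}
Part (a) now follows from Theorem~\ref{thm:transfer}(b) with $g(\lambda)=r(h\lambda)$.

In the situation of (b), let $bw^j$ be the first non-zero term of degree at least $2$ in the Taylor series of $\Lambda$; there is one by \eqref{eq:curve}. Lemma~\ref{lem:disp} with $g=\exp$ shows that $\re(bi^j)\ne0$, and then \eqref{eq:curve} forces $j=N$. Thus, with $a=\Lambda'(0)$,
\begin{equation}\label{eq:thomee}
\Lambda(w)=aw+O(w^N).
\end{equation}
Let $G(w)=\log r(h\Lambda(w))$. If $N\le k$, then $N\le d$, so \eqref{eq:inside} holds for small $h$. Moreover $G(w)=haw+O(w^N)$, and $r$ is stable by Theorem~\ref{thm:transfer}(a). If $N>k$, then
$$G(w)=haw+c_k(ha)^kw^k+O(w^{k+1}).$$
For odd $k$, Lemma~\ref{lem:disp} shows that $r(hA)$ is never power-bounded. For even $k$ we have $d=k$, and the amplifying case has been dealt with. In the damping case \eqref{eq:inside} holds for small $h$ and $\re G(i\theta)\sim\gamma(ha\theta)^k$ with $\gamma<0$. Hence Theorem~\ref{thm:transfer}(a) applies with $k$ in place of $N$.
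\end{proof}

We finish with two examples in which each agent has a position and a velocity. First let
$$A_0=\begin{pmatrix}0&1\\-6&-4\end{pmatrix},\quad A_1=\begin{pmatrix}0&0\\6&-2\end{pmatrix},\quad\mbox{so that}\quad\phi(\lambda)=\frac{6-2\lambda}{\lambda^2+4\lambda+6}.$$
Here $1-|\phi(is)|^2=s^4/(s^4+4s^2+36)$, so $N=4$. Moreover $\phi(\lambda)=e^{-\lambda}+O(\lambda^4)$, so \eqref{eq:thomee} holds, and Theorem~\ref{thm:transfer}(a) with $g=\exp$ shows that the semigroup is bounded for every $p$. By Theorem~\ref{thm:coupled}, Euler's scheme is unstable for every $p$, while the implicit Euler scheme $(1-z)^{-1}$ and all schemes of order at least $3$ are stable for every $p$. Each scheme of order $2$ is stable if and only if $p=2$. In particular, the Crank--Nicolson discretisation of this system has unbounded solutions in $\ell^\infty$ at every step size.

Next let
$$A_0=\begin{pmatrix}0&1\\-2&-2\end{pmatrix},\quad A_1=\begin{pmatrix}0&0\\2&0\end{pmatrix},\quad\mbox{so that}\quad\phi(\lambda)=\frac{1}{1+\lambda+\lambda^2/2}.$$
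The characteristic function is the reciprocal of Heun's scheme, and a direct calculation gives $I+A+A^2/2=S$. Thus Heun's scheme with $h=1$ produces an isometry. However, $\Lambda(w)=w+w^3/6+O(w^4)$, so by Lemma~\ref{lem:disp} the semigroup is unbounded when $p\ne2$. Hence the boundedness of the semigroup, which is a conclusion in Theorems~\ref{thm:odd} and~\ref{thm:hilbert}, does not follow from the other hypotheses of Theorem~\ref{thm:even}(b).

\end{document}
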